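# Queries & Counterfactuals: How Much of the Follower Oracle Must a Stackelberg Leader See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerstgrasser and Parkes (2023) train a Stackelberg leader by putting every query of the follower oracle into the leader's episodes, and show that learning can fail when the leader sees none. We determine how many it must see for ordinary REINFORCE to be an unbiased estimate of the full Stackelberg gradient. We consider a memoryless leader, one follower with $m\ge2$ actions, horizon $H\ge2$, and returns in $[0,1]$. The oracle knows the leader's policy but not its reward, and must $\varepsilon$-best-respond, with $\varepsilon\le1/100$. In fully observed games the worst-case answer is $\Theta(H^4\log^2m/\varepsilon^2)$, independent of the number of states. Below this threshold, in an explicit game, every smooth oracle admits a policy and a leader reward for which the expected update is exactly opposite to the gradient. By contrast, showing all queries can require exponentially many in $H$, and placing them before play can require linearly many in the number of states. The upper bound extends to partial observability, in expectation, at the cost of a factor equal to the number of leader actions.

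## 1 Introduction

A leader who commits to a policy affects its own reward in two ways: through what it does in play, and through how the follower responds to the commitment. The second effect often depends on situations that never arise. A threat that works is never carried out, so a learner that sees only real play has no reason to maintain it.

Gerstgrasser and Parkes (2023) address this by treating the follower as an oracle that queries the leader's policy. Their Theorem 1 turns all of these queries into an initial segment of the leader's episode. Their Theorem 2 shows that reinforcement learning (RL) can fail when the segment is omitted. As they note, the price of the construction is long episodes with sparse rewards.

In this paper we ask how short these episodes can be made. We let the oracle read the leader's policy for free, though not its reward, and count only the queries that the leader sees. We require an $\varepsilon$-best response and an unbiased REINFORCE estimate. For one follower with $m$ actions, a memoryless leader, horizon $H$ and returns in $[0,1]$, we make two contributions:

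1. We settle the question for fully observed Markov games, up to an absolute constant.

   (a) We construct an oracle that shows the leader $O(H^4\log^2m/\varepsilon^2)$ queries, interleaved with play (Theorem 1).

   (b) We prove a matching lower bound for $H,m\ge2$ and $\varepsilon\le1/100$ (Theorem 2). We also show that an initial segment can require $\Omega(|S|/\varepsilon^2)$ queries, where $S$ is the state space.

2. We extend the upper bound to partially observable games, in expectation and with an extra factor of the number of leader actions (Theorem 3). The bound is therefore also tight there when that number is bounded.

An oracle that shows all of its queries can need about $m^{H-1}$ of them, so the saving is exponential. It is a saving in the length of the leader's episodes. We do not reduce the follower's computation, and we do not claim that gradient ascent finds a global optimum.

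Section 2 gives the model. Section 3 states the tight bound and its main ideas, and Section 4 treats partial observability. Appendices A–C contain the proofs, and Appendix D shows two limits of the approach.

### 1.1 Prior Work

**Stackelberg POMDPs.** The latest treatment of this framework is by Gerstgrasser et al. (2026). Their Proposition 5.1 shows that dropping the queries can produce an expected update that decreases the leader's objective. They also save queries by caching the answers of deterministic policies. Our Theorem 2 extends the failure from zero queries to every smooth oracle below the optimal threshold. We know of no earlier bounds for oracles that show only some of their queries.

**Hypergradients.** Thoma et al. (2024) and Kudo et al. (2026) differentiate the leader's objective through an entropy-regularized follower. We use the same follower, and the same representation of its value gradient by rollouts. Their methods give the leader a special estimator that uses the follower's values and temperature, so our lower bound does not apply to them. We keep the black-box reduction, in which the leader's algorithm is unchanged.

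**Simulation and Sensitivity.** The closest idea comes from decision theory. Cooper, Oesterheld and Conitzer (2024) model a predictor by policy-dependent simulations that reproduce its dependence on the policy locally. They show that such models exist exactly when the dependence is differentiable. Our oracles are local models in this sense, and our question is their minimum size in sequential games. Dughmi et al. (2017) sample a softmax exactly from samples of its inputs.

For a single decision, Epasto et al. (2020) show that an $\varepsilon$-optimal choice among $m$ options has $\ell_\infty$-to-$\ell_1$ Lipschitz constant $\Omega(\log m/\varepsilon)$. This explains our dependence on $m$ and $\varepsilon$, but not on $H$. Our lower bound combines a Cramér–Rao-type estimate with integration by parts under a Beta prior, a device used by Steinke and Ullman (2017) for private selection.

## 2 Preliminaries

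**Markov games.** Until Section 4, both agents observe the state.

**Definition 1 (Markov Game).** A game has a finite state space $S$ divided into layers $S_1,\dots,S_H$, and an initial distribution on $S_1$. In state $s$ the leader and follower simultaneously choose $a\in A(s)$ and $b\in B(s)$ from finite sets, with $|B(s)|\le m$ and $m\ge2$. They receive $r_L(s,a,b)$ and $r_F(s,a,b)$, and the state moves to the next layer according to $P(\cdot\mid s,a,b)$. Both rewards are *admissible*: they are nonnegative and sum to at most $1$ along every possible episode.

Leader policies $\pi(a\mid s)$ are memoryless and have full support. Gradients are taken in the action probabilities, omitting one action per state. The upper bounds carry over to any smooth parametrization by the chain rule.

**Stackelberg gradients.** The leader maximizes its expected return, taking into account that the follower's behavior depends on $\pi$.

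**Example 1.** There is one state and one step. The leader cooperates with probability $p$ and otherwise defects. The follower earns $1$ for trusting a cooperator or refusing a defector. The leader earns $3/4$ if trusted, plus $1/4$ if it defects. Committing to cooperate thus earns $3/4$, and committing to defect earns $1/4$.

If the follower trusts with probability $\rho(p)$, the leader's objective has derivative $\frac34\rho'(p)-\frac14$. A leader that sees only real play estimates $-\frac14$, and learns to defect.

**Definition 2 (Informed Oracle).** An *informed oracle* is a randomized algorithm that knows the game except for $r_L$, and is given a description of $\pi$. It acts in phase $0$, before the first state is drawn, and in phase $h=1,\dots,H$, after state $s_h$ is drawn.

In any phase it may adaptively make *visible queries*. A visible query names any state $s$ and receives a fresh sample from $\pi(\cdot\mid s)$. It gives no reward and does not change the real state. At the end of phase $h\ge1$ the oracle chooses the follower's action, and the leader's real action is drawn afresh.

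The oracle's *cost* is the supremum over $\pi$ of its expected number of visible queries. It is *front-loaded* if it queries only in phase $0$. It is a *query oracle* if it ignores the description of $\pi$.

The leader treats visible queries and real steps alike. Let $R$ be its return, and let $(s_i,a_i)$ range over steps of both kinds. Its objective and its expected REINFORCE update (Williams, 1992) are

$$J(\pi)=\mathbb E[R],\qquad g(\pi)=\mathbb E\Big[R\sum_i\nabla\ln\pi(a_i\mid s_i)\Big].$$

Using reward-to-go or a state baseline does not change $g$. Both $J$ and $g$ are linear in $r_L$.

**Definition 3 (Accurate and Faithful Oracles).** An oracle is *$\varepsilon$-accurate* if, for every $\pi$, the follower's expected return is within $\varepsilon$ of its best-response value. It is *smooth* if $J$ is continuously differentiable for every $r_L$. It is *faithful* if it is smooth and $g(\pi)=\nabla J(\pi)$ for every $r_L$ and $\pi$.

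In these terms, the construction of Gerstgrasser and Parkes uses a front-loaded query oracle. Their immediately responding follower is an informed oracle of cost zero.

## 3 A Tight Bound on Visible Queries

An informed oracle has nothing to learn from a query. Its only reason to make one is to let the leader see what influences the follower. Must it display everything on which the response depends, or is a small sample enough? Does the timing of the queries matter?

To answer these questions, we separate the two roles of the policy. Write $\mathbb E_{\pi'}$ for expectation when all leader actions are drawn from $\pi'$ but the oracle is still told $\pi$. Write $\nabla'$ for the gradient in $\pi'$ at $\pi'=\pi$. For an oracle with boundedly many queries, the likelihood-ratio identity gives

$$g(\pi)=\nabla'\,\mathbb E_{\pi'}[R].\tag{1}$$

In particular, a query oracle with boundedly many queries is faithful. An informed oracle has to reproduce its dependence on $\pi$ through the answers it receives, but only to first order.

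A *probe with slope $d$* is a procedure that makes boundedly many visible queries and outputs $Y\in[-1,1]$ with $\mathbb E_\pi Y=0$ and $\nabla'\mathbb E_{\pi'}Y=d$. We begin with the observation that slopes can be scaled exactly, at quadratic cost.

**Lemma 1.** *Given a probe with slope $d$ and a real number $z$, there is a probe with slope $zd$ that runs the given probe at most $2z^2+2$ times.*

**Theorem 1.** *For every fully observed game and every $\varepsilon\in(0,1]$, there is a faithful, $\varepsilon$-accurate informed oracle that makes at most $73H^4\ln^2m/\varepsilon^2$ visible queries in every episode.*

We give the main idea here and both proofs in Appendix A. The oracle privately computes the softmax response $\rho$ with inverse temperature $\lambda=H\ln m/\varepsilon$. In each real state it proceeds as follows:

- **Candidates:** It draws two follower actions independently from $\rho$.
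- **Rollouts:** It simulates each candidate $O(\lambda^2)$ times, obtaining the leader's actions by visible queries. From each return it subtracts the candidate's known expected return.
- **Vote:** It chooses between the candidates by a randomized majority vote on these centered returns.

Centering makes the vote fair, so the follower plays exactly $\rho$. A small change in the leader's answers tilts the vote by exactly as much as it would change $\rho$.

This oracle uses $H$ decisions, $O(\lambda^2)$ rollouts per decision, and $H$ queries per rollout. One might hope to share rollouts between decisions, to shorten them, or to use a less sensitive response than the softmax. None of this helps in the worst case.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $H,m\ge2$ and $n\ge1$ there are fully observed dynamics and a follower reward, with at most two leader actions per state, for which the following holds. Let $0<\varepsilon\le1/100$, and take any smooth, $\varepsilon$-accurate informed oracle that either*

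- *has cost at most $cH^4\ln^2m/\varepsilon^2$, or*
- *is front-loaded and has cost at most $cnH^5\ln^2m/\varepsilon^2$.*

*Then there is a policy $\pi$ such that:*

1. *for some admissible leader reward, $\|g(\pi)-\nabla J(\pi)\|_1\ge cH^2\ln m/\varepsilon$;*
2. *for some admissible leader reward, $g(\pi)=-\nabla J(\pi)\neq0$.*

*For $H=m=2$ the game has $3n+1$ states.*

We prove Theorem 2 in Appendix B. Part 1 shows that the threshold persists even if a large bias is tolerated. Part 2 shows that the bias can reverse the direction of learning.

In the hard game, the follower makes about $H/2$ decisions, each worth about $\varepsilon/H$. Accuracy forces a typical decision to be very sensitive to the leader's policy. Random moves between decisions make earlier queries almost irrelevant to later decisions. Finally, each outcome is determined by a chain of about $H/2$ leader moves, so a single query carries little information about it.

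**Relation to prior approaches.** Theorem 1 departs from the original construction in two ways: it hides part of the oracle's access, and it interleaves queries with play. Table 1 shows that both are needed. Gerstgrasser and Parkes already interleave queries in their Atari experiment, as an implementation choice. Theorem 2 shows that a bound independent of $|S|$ is impossible without doing so.

*Table 1: Worst-case number of visible queries for a faithful, $\varepsilon$-accurate oracle in fully observed games, with $\varepsilon\le1/100$.*

| Oracle | Visible queries | Reference |
|---|---|---|
| Query oracle, any timing | at least $(1-\varepsilon)m^{H-1}-1$ | Appendix D.1 |
| Informed, front-loaded | $\Omega(\lvert S\rvert/\varepsilon^2)$, even for $H=m=2$ | Theorem 2 |
| Informed, interleaved | $\Theta(H^4\log^2m/\varepsilon^2)$ | Theorems 1 and 2 |

## 4 Partially Observable Games

Now let each agent receive an observation from a finite set, as a random function of the current state and the previous actions. Observations determine the available actions. The leader plays $\pi(a\mid o)$, and queries name observations. Of the real episode, the oracle sees only the follower's history $I$ of its own observations and actions. Best responses range over policies that depend on $I$. Let $|A|$ be the size of the leader's largest action set.

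**Theorem 3.** *For every such game and every $\varepsilon\in(0,1]$, there is a faithful, $\varepsilon$-accurate informed oracle of cost $O(|A|H^4\log^2m/\varepsilon^2)$.*

The new difficulty is that $\pi$ also shapes the follower's beliefs about the past. The oracle therefore queries observations that the leader might have seen earlier. This can be expensive at a single decision. However, the expense is governed by the variance that the decision contributes to the follower's return, and these variances sum to a constant over the episode. Appendix C gives the proof.

## 5 Conclusion

With one follower and full observability, a REINFORCE leader needs to see $\Theta(H^4\log^2m/\varepsilon^2)$ counterfactual steps in the worst case to receive the correct gradient. Computing a response can take exponentially many queries, while conveying its derivative takes only polynomially many.

Several questions remain. We have not treated multiple followers, or determined the best dependence on $|A|$ in Theorem 3. Our lower bound exhibits a wrong gradient at some policy and reward. It does not exclude a cheaper oracle whose biased updates still lead to a good commitment, or one tailored to a known leader reward.

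## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $k$ be the least positive odd integer with $k\ge2z^2$. Run the probe $k$ times independently, and round each output $Y$ to a random sign with mean $Y$. Let $W$ be the majority sign.

With $y=\mathbb E_{\pi'}Y$ and $\varphi(p)=\Pr[\mathrm{Bin}(k,p)>k/2]$, we have $\mathbb E_{\pi'}W=2\varphi(\frac{1+y}2)-1$. This vanishes at $y=0$, where its derivative in $y$ is

$$M=\varphi'(\tfrac12)=k\binom{k-1}{(k-1)/2}2^{1-k}\ge\sqrt{k/2}\ge|z|.$$

Here we used $\binom{2j}{j}\ge4^j/(2\sqrt j)$ for $j\ge1$, and $M=1$ for $k=1$. The required probe outputs $zW/M$. ∎

*Proof of Theorem 1.*

**Softmax response:** Let $\lambda=H\ln m/\varepsilon$. With $V=0$ after the last step, define

$$Q(s,b)=\sum_a\pi(a\mid s)\Big(r_F(s,a,b)+\sum_{s'}P(s'\mid s,a,b)V(s')\Big),\tag{2}$$

$$V(s)=\frac1\lambda\ln\sum_be^{\lambda Q(s,b)},\qquad\rho(b\mid s)=e^{\lambda(Q(s,b)-V(s))}.$$

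Let the *bonus* $\beta(s)\in[0,\varepsilon/H]$ be the entropy of $\rho(\cdot\mid s)$ divided by $\lambda$. Then $V(s)=\beta(s)+\sum_b\rho(b\mid s)Q(s,b)$, so $V$ is the expected sum of rewards and bonuses under $\rho$. Since $V(s)\ge\max_bQ(s,b)$, backward induction shows that $V$ dominates the best-response value. The bonuses total at most $\varepsilon$, so $\rho$ is an $\varepsilon$-best response.

Differentiating in $\pi$ gives

$$\nabla V(s)=\sum_b\rho(b\mid s)\nabla Q(s,b),\tag{3}$$

$$\nabla\rho(b\mid s)=\lambda\rho(b\mid s)\sum_{b'}\rho(b'\mid s)\,\nabla\big(Q(s,b)-Q(s,b')\big).\tag{4}$$

**Rollouts:** A rollout from $(s,b)$ simulates the game from $s$ with first follower action $b$. Later follower actions are drawn from $\rho$, and leader actions come from visible queries. Let $G\in[0,2]$ be the sum of its follower rewards and of the bonuses at states after $s$.

The function $\tilde Q(s,b)=\mathbb E_{\pi'}G$ satisfies (2) with $\pi'$ in place of $\pi$, and with $V$ replaced by

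$$\tilde V(s)=\beta(s)+\sum_b\rho(b\mid s)\tilde Q(s,b).$$

At $\pi'=\pi$ these equal $Q$ and $V$. Since $\beta$ and $\rho$ do not depend on $\pi'$, we have $\nabla'\tilde V(s)=\sum_b\rho(b\mid s)\nabla'\tilde Q(s,b)$. This is the same recursion as (3), so backward induction yields

$$\nabla'\tilde Q(s,b)=\nabla Q(s,b).\tag{5}$$

Hence, if $G$ and $G'$ come from rollouts from $(s,b)$ and $(s,b')$, then

$$\tfrac14\big(G-G'-Q(s,b)+Q(s,b')\big)\tag{6}$$

is a probe with slope $\frac14\nabla(Q(s,b)-Q(s,b'))$. Lemma 1 with $z=4\lambda$ turns it into a probe $Y_{bb'}$ with slope $\lambda\nabla(Q(s,b)-Q(s,b'))$.

**Vote:** In real state $s$, the oracle draws $b,b'$ independently from $\rho(\cdot\mid s)$ and runs $Y_{bb'}$. It plays $b$ with probability $(1+Y_{bb'})/2$, and $b'$ otherwise. It uses fresh randomness in each phase. Against answers drawn from $\pi'$, the follower therefore plays the Markov policy

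$$\tilde\rho(b\mid s)=\rho(b\mid s)\Big(1+\tfrac12\sum_{b'}\rho(b'\mid s)\big(\mathbb E_{\pi'}Y_{bb'}-\mathbb E_{\pi'}Y_{b'b}\big)\Big).$$

At $\pi'=\pi$ this is $\rho$, so the oracle is $\varepsilon$-accurate and smooth. By (4), $\nabla'\tilde\rho=\nabla\rho$.

**Faithfulness:** Let $U(\cdot,\cdot)$ be the leader's expected return for a pair of policies, which is a polynomial. Then $J(\pi)=U(\pi,\rho)$ and $\mathbb E_{\pi'}R=U(\pi',\tilde\rho)$. The chain rule and (1) give $g(\pi)=\nabla J(\pi)$.

**Count:** There are $H$ phases. Each runs (6) at most $32\lambda^2+2$ times, with at most $2H$ queries per run. The total is at most $64H^2\lambda^2+4H^2\le73H^2\lambda^2$, since $\lambda\ge\ln2$. ∎

## B Proof of the Lower Bound

*Proof of Theorem 2.*

**The game:** Let $D=\lfloor H/2\rfloor$ and $T=H-D$, so that $D\ge H/3$ and $T\ge H/2$. There are three kinds of states.

- *Tree states* at level $h\le D$ are sequences $u=(w_1,b_1,\dots,b_{h-1},w_h)$. Here $w_1$ is uniform on $[n]$. Each later $w_h$ is uniform on $[4]$ and is drawn on entering level $h$. The follower chooses $b_h\in[m]$, and the leader has one action.
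- Each *leaf* $\ell=(w_1,b_1,\dots,w_D,b_D)$ begins its own chain of $T$ *chain states*. Here the leader chooses *go* or *stop*, and the follower has one action. Choosing go moves along the chain. The follower earns $1$ if the leader chooses go all $T$ times, and earns nothing else in the game.
- *Idle states* have one action for each agent. They fill the rest of the episode after a stop.

With probability $1/2$ the episode starts in the tree. Otherwise it idles for $D$ steps and then enters a uniformly random chain. The coordinates of a leader policy are the probabilities of go at the chain states.

An *edge* is a pair $e=(u,b)$ of a tree state and a follower action. Let $E_h$ be the set of edges at level $h$. Every chain lies below exactly one edge of each level. Let $r^e$ be the leader reward that pays $1$ when $e$ is played, and let $J^e$ and $g^e$ be the corresponding objective and update.

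**A family of policies:** Let $\delta=24\varepsilon/D$. Given a number $X_e\in[0,1]$ for each edge, put

$$v_\ell=\tfrac12+\delta\sum_{e\text{ above }\ell}X_e\in[\tfrac12,\tfrac34].$$

The policy $\pi_X$ chooses go with probability $q_\ell=v_\ell^{1/T}$ throughout chain $\ell$. That chain is then worth $v_\ell$ to the follower. Writing $\partial_e=\partial/\partial X_e$, define

$$\mu_e(X)=J^e(\pi_X),\qquad\nu_e(X)=\langle g^e(\pi_X),\partial_e\pi_X\rangle.$$

Thus $\mu_e$ is the probability that $e$ is played, and $\sum_e\mu_e=D/2$. A faithful oracle would have $\nu_e=\partial_e\mu_e$.

**Accuracy makes $\partial_e\mu_e$ large:** Let $\kappa=1+\log_3(m+1)\ge2$. Draw the $X_e$ independently with density $(\kappa-1)(1-x)^{\kappa-2}$. Then $1-X_e$ is a uniform variable raised to the power $1/(\kappa-1)\le1$. The minimum of $m$ independent uniform variables has mean $1/(m+1)$. By Jensen's inequality, the maximum of $m$ of the $X_e$ therefore has mean at least

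$$1-(m+1)^{-1/(\kappa-1)}=\tfrac23.$$

The follower's expected return is $\delta\sum_e\mu_eX_e$, plus a term that does not depend on its behavior. Compare the oracle with a follower that always takes the available edge with the largest $X_e$. The state this follower reaches at level $h$ is independent of the variables at that level. Its corresponding sum thus has mean at least $\frac12\cdot D\cdot\frac23$. Accuracy gives

$$\mathbb E_X\sum_e\mu_eX_e\ge\frac D3-\frac\varepsilon\delta=\frac{7D}{24}.$$

Let $\tau_e=X_e(1-X_e)\le1/4$. The function $x(1-x)^{\kappa-1}$ vanishes at $0$ and $1$, and has derivative $(1-\kappa x)(1-x)^{\kappa-2}$. Integrating by parts in each $X_e$ gives

$$\mathbb E_X\sum_e\tau_e\,\partial_e\mu_e=\mathbb E_X\sum_e(\kappa X_e-1)\mu_e\ge\frac{7\kappa D}{24}-\frac D2\ge\frac{\kappa D}{24}.$$

From now on, fix $X$ and $\pi=\pi_X$ with

$$\sum_e\tau_e\,\partial_e\mu_e\ge\kappa D/24.\tag{7}$$

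**Few queries make $\nu_e$ small:** The *$e$-score* of a step $(s,a)$ is $\partial_e\ln\pi_X(a\mid s)$. It has mean zero given the past, and it vanishes unless $s$ is in a chain $\ell$ below $e$. In that case $\partial_eq_\ell=\delta q_\ell/(Tv_\ell)$, and its conditional variance is

$$\frac{(\partial_eq_\ell)^2}{q_\ell(1-q_\ell)}=\frac{\delta^2}{T^2v_\ell^2\,(v_\ell^{-1/T}-1)}\le\frac{\delta^2}{Tv_\ell^2\ln(1/v_\ell)}\le\frac{16\delta^2}{T}=:\sigma^2.$$

Scores are bounded and the expected number of steps is finite. Optional stopping and orthogonality of martingale increments therefore apply to their sums.

Let $K$ be the oracle's cost, and for now count phase $0$ as part of phase $1$. Let $K_j$ be the expected number of queries in phase $j$, and $Z_e^j$ the sum of their $e$-scores. A queried state lies below at most one edge of $E_h$, so

$$\sum_{e\in E_h}\mathbb E\,(Z_e^j)^2\le\sigma^2K_j.$$

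Let $\mathbf 1_e$ indicate that $e\in E_h$ is played. It is determined at the end of phase $h$, so later scores contribute nothing to $\nu_e$. Real steps in the first $D$ layers have score zero. Hence

$$\nu_e=\sum_{j\le h}\mathbb E[\mathbf 1_eZ_e^j].$$

Given everything up to the end of phase $j$, the edge $e$ is played with probability at most $4^{j-h}$, because $w_{j+1},\dots,w_h$ must all match. Also, at most one edge of $E_h$ is played. By Cauchy–Schwarz,

$$\sum_{e\in E_h}\mathbb E\big[\mathbf 1_e|Z_e^j|\big]\le\Big(\sum_{e\in E_h}\mathbb E\big[\mathbf 1_e(Z_e^j)^2\big]\Big)^{1/2}\le2^{j-h}\sigma\sqrt{K_j}.$$

Summing over $j\le h\le D$ gives

$$\sum_e|\nu_e|\le2\sigma\sum_{j\le D}\sqrt{K_j}\le2\sigma\sqrt{DK}.$$

For a front-loaded oracle, condition on phase $0$ instead. An edge of $E_h$ is then played with probability at most $4^{1-h}/n$, and the same calculation gives $\sum_e|\nu_e|\le2\sigma\sqrt{K/n}$.

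Under either hypothesis of the theorem, the quantity under the square root is at most $cH^5\ln^2m/\varepsilon^2$. Since $\sigma=96\varepsilon/(D\sqrt T)$,

$$\sum_e\tau_e\nu_e\le\frac{48\sqrt c\,H^{5/2}\ln m}{D\sqrt T}\le\frac{\kappa D}{48}.\tag{8}$$

The last step holds for a small absolute constant $c$, because $D\ge H/3$, $T\ge H/2$ and $\kappa\ge\frac12\ln m$.

**Part 1:** By (7) and (8), some level $h$ satisfies

$$\sum_{e\in E_h}\tau_e(\partial_e\mu_e-\nu_e)\ge\kappa/48.$$

For independent uniform signs $\xi_e$, define an admissible reward and a direction by

$$r_L=\sum_{e\in E_h}\frac{1+\xi_e}2\,r^e,\qquad d=\sum_{f\in E_h}\xi_f\tau_f\,\partial_f\pi_X.$$

In $\langle\nabla J-g,d\rangle$, the terms with $e\ne f$ have mean zero over the signs. The remaining terms have mean $\frac12\sum_{e\in E_h}\tau_e(\partial_e\mu_e-\nu_e)$. Fix signs for which the inner product is at least $\kappa/96$.

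Each coordinate of $d$ receives exactly one term, so $\|d\|_\infty\le\frac14\cdot\frac{2\delta}T$. Therefore

$$\|\nabla J-g\|_1\ge\frac{\kappa}{96}\cdot\frac{2T}{\delta}=\frac{\kappa DT}{1152\,\varepsilon}.$$

This proves part 1, after decreasing $c$ if necessary.

**Part 2:** For a chain state $s$, let $q_s$ be its probability of go under $\pi$, and $p_s$ the probability that real play visits it. The idle start ensures $p_s>0$. Treating both as constants, define a signed reward that pays $(\mathbf 1[a=\text{go}]-q_s)/p_s$ at $s$ and zero elsewhere.

At another policy $\hat\pi$, with corresponding probabilities $\hat q_s$ and $\hat p_s$, this reward has objective $\hat p_s(\hat q_s-q_s)/p_s$. Its gradient at $\pi$ is the unit vector of coordinate $s$.

Its expected update at $\pi$ is the same vector. Indeed, the reward has mean zero given the past, so it is uncorrelated with the score of every other step. Given a visit to $s$, its covariance with the score of that step is $1/p_s$.

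By adding a combination of these rewards, we can shift $\nabla J(\pi)$ and $g(\pi)$ by any common vector. Start from the reward of part 1 and shift by $-\frac12(\nabla J+g)$. The two vectors become nonzero and opposite.

Finally, add a constant to every step's reward and rescale by a positive factor to make it admissible. Every episode has $H$ real steps, so the constant affects neither vector. ∎

## C Proof of Theorem 3

**Softmax response:** For fixed $\pi$, the follower faces a finite MDP whose states are its possible histories $I$. The set of these histories is the same for all full-support $\pi$, and the expected rewards and transitions are smooth in $\pi$. Define $\lambda,Q,V,\rho$ and $\beta$ in this MDP as in Appendix A.

Let $\tilde Q$ be the value of the fixed policy $\rho$, with the fixed bonuses $\beta$, in the MDP induced by $\pi'$. The proofs of (3)–(5), the vote, accuracy and faithfulness apply with $I$ in place of $s$. It remains to build a probe with slope $\lambda\nabla(Q(I,b)-Q(I,b'))$ and to bound its cost.

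**Past and future:** Let $I$ be a history at step $h$. Let $x$ denote a full history of states, observations and actions, up to just before the actions of step $h$. Define rollouts from $(x,b)$ as before. Write $\tilde F(x,b)$ for their mean return under $\pi'$, and $F(x,b)$ for its value at $\pi'=\pi$. Then

$$\tilde Q(I,b)=\sum_x\Pr\nolimits_{\pi'}(x\mid I)\,\tilde F(x,b).$$

The posterior is proportional to $\prod_{t<h}\pi'(a_t\mid o_t)$ times a factor that does not involve $\pi'$. Put

$$\Delta=F(x,b)-F(x,b')-Q(I,b)+Q(I,b').$$

Differentiating and using (5) gives $\nabla(Q(I,b)-Q(I,b'))=d_1+d_2$, where

$$d_1=\mathbb E\big[\nabla'(\tilde F(x,b)-\tilde F(x,b'))\mid I\big],\qquad d_2=\mathbb E\Big[\Delta\sum_{t<h}\nabla\ln\pi(a_t\mid o_t)\Bigm|I\Big].$$

**The probe:** Using its description of $\pi$, the oracle privately draws $x$ from the posterior given $I$. It then tosses a fair coin.

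- On heads, it takes the probe (6) with rollouts from $x$ and with $F$ in place of $Q$. It applies Lemma 1 with $z=8\lambda$.
- On tails, it draws $t$ uniformly from $[H]$ and outputs $0$ if $t\ge h$. Otherwise, let $p_t=\pi(a_t\mid o_t)$ and $N=\lfloor1/p_t\rfloor$. Consider the probe that queries $o_t$ exactly $N$ times and outputs the indicator that $a_t$ appears, minus $1-(1-p_t)^N$. Its slope is $\alpha\nabla\ln\pi(a_t\mid o_t)$, where $\alpha=Np_t(1-p_t)^{N-1}$. The oracle applies Lemma 1 with $z=2\lambda H\Delta/\alpha$.

We have $\alpha\ge1/(2e)>1/6$, since $Np_t\ge1/2$ and $(1-p_t)^{N-1}\ge1/e$.

The private draws do not depend on $\pi'$, so slopes average. Heads contributes $\frac12\cdot8\lambda\cdot\frac14d_1=\lambda d_1$. Tails contributes $\frac12\cdot\frac1H\cdot2\lambda Hd_2=\lambda d_2$. This is the required slope.

**Cost:** Heads uses $O(H^2\lambda^2)$ queries over the episode. Tails uses at most $(288\lambda^2H^2\Delta^2+2)/p_t$ queries in one phase.

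The follower really plays $\rho$, and $x$ is drawn from the true posterior. So in phase $h$, the drawn $x$ has the law of the full history $x_h$ of an episode under $(\pi,\rho)$. Given $x$, the candidates $b,b'$ are independent draws from $\rho(\cdot\mid I)$. The expected number of tails queries is therefore at most

$$\frac1H\sum_{t<H}\mathbb E\Big[\frac1{p_t}\sum_{h>t}\big(288\lambda^2H^2\Delta_h^2+2\big)\Big],\tag{9}$$

where $\Delta_h$ is $\Delta$ evaluated at $x_h$ along one such episode. Averaging over the candidates,

$$\mathbb E[\Delta_h^2\mid x_h]\le4\operatorname{Var}_{b\sim\rho}F(x_h,b)+4\operatorname{Var}_{b\sim\rho}Q(I_h,b).$$

For the first term we use the law of total variance, as in Azar et al. (2013). Consider the Doob martingale of the episode's total follower reward and bonus, which lies in $[0,2]$. Revealing $b_h$ after $x_h$ produces an increment with conditional variance $\operatorname{Var}_bF(x_h,b)$. Given $x_{t+1}$, these variances have expected sum at most $1$ over $h>t$.

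For the second term, note that $\lambda(V(I)-Q(I,b))=\ln(1/\rho(b\mid I))$. For $u\ge0$, this nonnegative quantity exceeds $\ln m+u$ with probability at most $e^{-u}$. Its second moment is therefore at most $\ln^2m+2\ln m+2\le9\ln^2m$. Hence $\operatorname{Var}_bQ(I,b)\le9\varepsilon^2/H^2$.

Together these bounds give $\mathbb E[\sum_{h>t}\Delta_h^2\mid x_{t+1}]\le40$. The history $x_{t+1}$ determines $p_t$, and $\mathbb E[1/p_t]\le|A|$. So (9) is $O(|A|H^2\lambda^2)$, as claimed. ∎

## D Limitations of Theorem 1

### D.1 Oracles Without Hidden Access

The following search argument is standard in sample-based planning (Kearns et al., 2002). Let the follower choose one of $m^{H-1}$ leaves in $H-1$ steps. At that leaf, the leader decides whether to pay the follower $1$.

Take an $\varepsilon$-accurate query oracle that never makes more than $K$ queries. The follower's return is a polynomial in $\pi$, so accuracy extends by continuity to deterministic policies. Let the leader pay at one uniformly random leaf only.

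Fix the oracle's coins and consider the run in which every answer is a refusal. This run queries at most $K$ leaves and plays one more. Unless the paying leaf is among these, the follower earns nothing. Thus $(K+1)/m^{H-1}\ge1-\varepsilon$.

### D.2 One-Step Q-Learning

Theorem 1 has no analogue for one-step Q-learning with independent exploration at each step. This is an instance of a phenomenon studied by Bell et al. (2021).

In Example 1, let the leader use a fixed full-support $\pi$ during an episode, and let any oracle make $K<\infty$ queries in expectation. Each query is a zero-reward transition back to the same observation. Write $Q_L$ for the leader's table and $\gamma$ for its discount factor. The expected sum of temporal-difference errors for action $a$ is

$$\pi(a)\Big(K\gamma\max_{a'}Q_L(a')+\tfrac34\Pr[\text{trust}]+\tfrac14\mathbf 1[a=\text{defect}]-(K+1)Q_L(a)\Big).$$

If this vanishes for both actions, then

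$$Q_L(\text{defect})-Q_L(\text{cooperate})=\frac1{4(K+1)}>0.$$

Defection is therefore greedy at every fixed point, however many queries the leader sees. The argument does not cover exploration that is held fixed across an episode, such as the parameter noise used by Gerstgrasser and Parkes.
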